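# Expected Risk Bounds for the Perceptron's Last Hypothesis on Nonseparable Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The expected risk of the final hypothesis of the one-pass Perceptron is bounded for i.i.d. data with bounded features, without assuming separability or a noise model. After $n$ examples, it exceeds the hinge risk of any comparator of norm at most $U\ge1$ by $O(Un^{-1/4})$, provided that this hinge risk is bounded away from one. The exponent $1/4$ is optimal in the worst case, although the average over the ensemble of hypotheses attains $1/2$. With a Gaussian kernel, the expected risk of the final hypothesis converges, for every distribution, to the asymptotic risk of the nearest neighbor rule.**

***Index Terms*—Last iterate, nearest neighbor rule, on-line learning, Perceptron, risk bounds.**

## I. Introduction

In this paper, we study the hypothesis that the Perceptron holds after one pass over $n$ independent and identically distributed (i.i.d.) examples. On nonseparable data its weights need not settle, so the usual risk bounds concern some other hypothesis. One stops at a random time [14], keeps a long survivor [10], takes a vote [9], or validates the members of the ensemble [5], [6]. Cesa-Bianchi and Gentile [6] regard algorithms like the Perceptron as the main application of their theory, and they close by discussing why it does not cover the last hypothesis.

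We show that, in expectation, none of these devices is needed. Suppose that the features lie in the unit ball and that some vector of norm at most $U\ge1$ has hinge risk at most $D$, with $D$ bounded away from one. The classical mistake bound (see, e.g., [15]) limits the expected average risk of the ensemble to $D+\sqrt{DU^2/n}+U^2/n$. For the last hypothesis $H_n$ we prove

$$\mathbb E R(H_n)\le D+O\big(\sqrt{D\alpha_n}+\alpha_n\big),\qquad \alpha_n=\frac{U^2\sqrt{L_n}}{n},\qquad L_n=nD+U^2. \tag{1}$$

This is the ensemble bound with the sample size divided by the square root of the mistake bound. For fixed $U$ and $D>0$ the rate is $n^{-1/4}$. The result holds in any dimension and for multiclass and structured Perceptrons.

Our proof allows the hinge risk to be replaced by a smaller, conditional version. In that form, (1) is tight up to constants when $U$ is large enough, $\alpha_n$ is small enough, and $U^2/n\le D\le1/4$. The exponent $1/4$ is also optimal for the ordinary hinge risk.

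For rich kernels the analysis is two-sided and identifies the limit. The expected risk of the last hypothesis of the Gaussian kernel Perceptron converges to the value found by Cover and Hart [8] for the nearest neighbor rule. In particular, the limit is at most twice the Bayes risk.

We know of no earlier distribution-free bound of this kind on nonseparable data. In finite dimension, the weights stay bounded on finite data sets [3] and have been studied as a Markov chain [4]. Work on herding [11] shows that the predictions match the feature moments of the data when averaged over time. Our main estimate gives such matching, in expectation, at a single deterministic time. The compression bounds for the Perceptron in [13] concern repeated passes over separable data.

Last-iterate results for stochastic gradient methods, such as [17], [19], [20], do not yield (1). They control a convex objective and rely on small steps or regularization. The Perceptron's objective is minimized by the zero vector, and its predictions do not depend on the step size.

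The proof has two parts. First, the algorithm ignores correctly classified examples, so its state carries little information about the exact number of trials. We quantify this through the martingale that links on-line loss to average risk in [6]. Second, the weights move at most diffusively over short time windows.

*Notation:* The examples $Z_t=(X_t,Y_t)$ are independent copies of $(X,Y)\in\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite and ordered. The risk of $h:\mathcal X\to\mathcal Y$ is $R(h)=\mathbb P(h(X)\ne Y)$. We fix a measurable map $\Phi$ from $\mathcal X\times\mathcal Y$ to a separable Hilbert space, with $\|\Phi(x,y)-\Phi(x,y')\|\le1$ for all $x,y,y'$. The *binary case* is $\mathcal Y=\{-1,+1\}$ and $\Phi(x,y)=yx/2$, with $\|x\|\le1$. For a random vector $V$ we write $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$.

## II. A Bound on the Effect of One More Trial

Let $h_w(x)$ be the smallest label maximizing $\langle w,\Phi(x,y)\rangle$. The Perceptron, in the form that includes its kernel [1] and structured [7] versions, starts from $W_0=0$ and sets

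$$H_t=h_{W_t},\qquad W_t=W_{t-1}+\Phi(X_t,Y_t)-\Phi(X_t,H_{t-1}(X_t)).$$

In the binary case it predicts $+1$ exactly when $\langle w,x\rangle>0$, and adds $yx$ after a mistake.

Let $N_t$ be the number of mistakes in the first $t$ trials, so that $M_n=N_n/n$ is the per-trial on-line loss. Every update has norm at most one and a nonpositive inner product with the current weights. Hence $\|W_t\|^2\le N_t$. We write

$$g(w)=\mathbb E\big[\Phi(X,Y)-\Phi(X,h_w(X))\big],\qquad \bar g_t=\mathbb E\,g(W_t),\qquad r_t=\mathbb E R(H_t).$$

Note that $\bar g_t=\mathbb EW_{t+1}-\mathbb EW_t$.

Define the *conditional hinge risk* of a vector $u$ by

$$D(u)=\mathbb E\max_{y}\ \mathbb E\big[\mathbf 1\{y\ne Y\}+\langle u,\Phi(X,y)-\Phi(X,Y)\rangle\,\big|\,X\big].$$

Moving the maximum inside the conditional expectation gives the ordinary hinge risk, which is therefore at least $D(u)$. In the binary case the ordinary hinge risk is $\mathbb E(1-Y\langle u,X\rangle)_+$. Choosing $y=h_w(X)$ shows that

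$$R(h_w)\le D(u)+\langle u,g(w)\rangle\qquad\text{for all }w. \tag{2}$$

If $\|u\|\le U$ and $D(u)\le D$, summing (2) along the run gives $\mathbb EN_n\le nD+U\sqrt{\mathbb EN_n}$. This yields the classical bound

$$\mathbb EN_n\le nD+U\sqrt{nD}+U^2\le2L_n. \tag{3}$$

That argument controls the sum of the vectors $\bar g_t$. For the last hypothesis we need to control the single vector $\bar g_n$.

The two results of this section hold for any *conservative* algorithm. By this we mean that the state $W_t$ determines $H_t$, is a fixed function of $(W_{t-1},Z_t)$, and is unchanged after a correct prediction. The first result uses the deletion argument familiar from leave-one-out bounds. It is a discrete counterpart of the likelihood ratio formula for differentiating with respect to a Poisson rate [16].

*Lemma 1:* For any conservative algorithm and any bounded measurable $\Psi$ with values in a separable Hilbert space,

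$$\mathbb E\big[(n+1-N_{n+1})\Psi(W_{n+1},N_{n+1})\big]=\mathbb E\Big[\Psi(W_n,N_n)\sum_{t=0}^n\big(1-R(H_t)\big)\Big].$$

*Proof:* Fix $1\le t\le n+1$. Let $(W',N')$ be the final state and mistake count when $Z_t$ is deleted from $Z_1,\dots,Z_{n+1}$. If the prediction in trial $t$ is correct, then $(W',N')=(W_{n+1},N_{n+1})$. Since $Z_t$ is independent of $(W',N',H_{t-1})$,

$$\mathbb E\big[\mathbf 1\{H_{t-1}(X_t)=Y_t\}\Psi(W_{n+1},N_{n+1})\big]=\mathbb E\big[(1-R(H_{t-1}))\Psi(W',N')\big].$$

The triple $(W',N',H_{t-1})$ has the law of $(W_n,N_n,H_{t-1})$. Summing over $t$ completes the proof. □

*Proposition 2:* For any conservative algorithm, any $0\le k<n$, and any bounded measurable $\psi$ with values in a separable Hilbert space,

$$\|\mathbb E\psi(W_{n+1})-\mathbb E\psi(W_n)\|\le\omega\max\big\{\|\psi(W_n)\|_2,\|\psi(W_{n+1})\|_2\big\},$$

where

$$\omega=\frac{1+\sqrt{\mathbb EN_n}}{n-k}+2\sqrt{\mathbb P(N_{n+1}>k)}.$$

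*Proof:* Apply Lemma 1 with $\Psi(w,m)=\psi(w)/(n+1-m)$ for $m\le k$, and $\Psi(w,m)=0$ otherwise. After rearranging,

$$\begin{aligned}
&\mathbb E\big[\psi(W_{n+1})\mathbf 1\{N_{n+1}\le k\}\big]-\mathbb E\big[\psi(W_n)\mathbf 1\{N_n\le k\}\big]\\
&\qquad=\mathbb E\left[\psi(W_n)\mathbf 1\{N_n\le k\}\,\frac{N_n-\sum_{t=0}^nR(H_t)}{n+1-N_n}\right].
\end{aligned}$$

The martingale $N_n-\sum_{t<n}R(H_t)$ has second moment $\sum_{t<n}\mathbb E[R(H_t)(1-R(H_t))]\le\mathbb EN_n$, and $R(H_n)\le1$. The Cauchy–Schwarz inequality now gives the first term of $\omega$. Removing the two indicators on the left costs the second term, by the same inequality and $N_n\le N_{n+1}$. □

## III. The Risk of the Last Hypothesis

Taking $\psi$ to be the identity on the reachable weights in Proposition 2 gives at best $\|\bar g_n\|=O(L_n/n)$, which does not vanish when $D>0$. We will apply the proposition to short-term displacements instead.

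To bound these displacements, consider

$$F(w)=\mathbb E\max_y\langle w,\Phi(X,y)-\Phi(X,Y)\rangle.$$

This function is convex, Lipschitz, and nonnegative, with $F(0)=0$ and $-g(w)\in\partial F(w)$. The *proximal sequence* starting from $V_0$ is

$$V_j=\arg\min_v\Big(F(v)+\tfrac12\|v-V_{j-1}\|^2\Big),\qquad p_j=V_{j-1}-V_j.$$

We have $p_j\in\partial F(V_j)$. The norms $\|p_j\|$ are nonincreasing because the proximal map is nonexpansive. The next inequality follows from an estimate of Güler [12], and we include its proof.

*Lemma 3:* If $q\in\partial F(v)$, then for every $T\ge1$,

$$\|p_T\|^2\le\|q\|^2+\|V_0-v\|^2/T^2.$$

*Proof:* By convexity,

$$2\big(F(V_j)-F(v)\big)\le2\langle p_j,V_j-v\rangle=\|V_{j-1}-v\|^2-\|V_j-v\|^2-\|p_j\|^2.$$

Also $F(V_{i-1})-F(V_i)\ge\|p_i\|^2$, so $F(V_j)\ge F(V_T)+(T-j)\|p_T\|^2$ for $j\le T$. Sum over $j=1,\dots,T$ and use $F(V_T)-F(v)\ge\langle q,V_T-v\rangle$. This gives

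$$T^2\|p_T\|^2\le\|V_0-v\|^2-\|V_T-v\|^2-2T\langle q,V_T-v\rangle\le\|V_0-v\|^2+T^2\|q\|^2.\qquad\square$$

We now compare the Perceptron with proximal sequences restarted at geometrically spaced times. The first step resembles the stability analysis of nonsmooth stochastic gradient descent in [2].

*Lemma 4:* Let $1\le\ell\le n/4$ be an integer, and let $\rho=\max\{r_t:n/2\le t\le n+\ell\}$. For all integers $s,t\in[n,n+\ell]$,

$$\|W_t-W_s\|_2\le5\sqrt{\rho\ell}+\frac{8\ell}{n}\sqrt{\mathbb EN_n}.$$

*Proof:* For $m\ge0$, let $(V^m_j)_{j\ge m}$ be the proximal sequence with $V^m_m=W_m$, and put $p^m_j=V^m_{j-1}-V^m_j$. The whole sequence is determined by $Z_1,\dots,Z_m$.

Fix $j\ge m$, and abbreviate $a=W_j-V^m_{j+1}$ and $p=p^m_{j+1}$. Monotonicity of $\partial F$ gives $\langle g(W_j),a\rangle\le-\langle p,a\rangle$. Hence

$$\mathbb E\big[\|W_{j+1}-V^m_{j+1}\|^2\,\big|\,Z_1,\dots,Z_j\big]\le\|a\|^2-2\langle p,a\rangle+R(H_j)\le\|a-p\|^2+R(H_j).$$

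Since $a-p=W_j-V_j^m$, induction yields

$$\|W_j-V^m_j\|_2^2\le r_m+\dots+r_{j-1}. \tag{4}$$

Let $J\ge1$ be the largest integer with $2^J\ell\le n/2$. Set $t_i=n-(2^i-1)\ell$ for $0\le i\le J$, and $t_{J+1}=0$. For $1\le i\le J+1$, define $\gamma_i=\|p^{t_i}_{t_{i-1}}\|_2$. Because $W_0=0$ minimizes $F$, we have $\gamma_{J+1}=0$.

For $i\le J$, apply Lemma 3 to the sequence started at time $t_i$, with $v=V^{t_{i+1}}_{t_i}$, $q=p^{t_{i+1}}_{t_i}$, and $T=2^{i-1}\ell$. Taking expectations and using (4),

$$\gamma_i^2\le\gamma_{i+1}^2+\frac{r_{t_{i+1}}+\dots+r_{t_i-1}}{(2^{i-1}\ell)^2}.$$

For $i<J$ the fraction is at most $4\rho/(2^i\ell)$, since $t_J\ge n/2$. For $i=J$ it is at most $64\,\mathbb EN_n/n^2$, since $2^{J-1}\ell>n/8$. Therefore

$$\gamma_1^2\le4\rho/\ell+64\,\mathbb EN_n/n^2.$$

Finally, consider the sequence started at $t_1=n-\ell$. By (4), at times $s$ and $t$ it is within $\sqrt{2\rho\ell}$ of the Perceptron in the norm $\|\cdot\|_2$. Between these times it moves by at most $\ell\gamma_1$ in that norm. The triangle inequality gives the claim. □

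We can now prove the main result.

*Theorem 5:* For every $\kappa\in(0,1)$ there is a constant $C$ with the following property. Let $U\ge1$ and $0\le D\le1-\kappa$, and suppose that some $u$ satisfies $\|u\|\le U$ and $D(u)\le D$. Then, for all $n\ge1$ and with $\alpha_n$ as in (1),

$$\mathbb ER(H_n)\le D+C\big(\sqrt{D\alpha_n}+\alpha_n\big). \tag{5}$$

If $\alpha_n\le\kappa^2/64$, then also

$$U\|\bar g_n\|\le C\big(\sqrt{D\alpha_n}+\alpha_n\big). \tag{6}$$

When $U\le n^{1/4}$ we have $\alpha_n\le\sqrt2\,U^2/\sqrt n$, so the excess in (5) is $O(Un^{-1/4})$. For larger $U$ this simpler bound is trivial.

*Proof:* We may assume $D>0$, since the case $D=0$ follows by letting $D$ decrease to zero. Below, $C$ depends only on $\kappa$ and may change between occurrences. Fix $n$ with $\alpha_n\le\kappa^2/64$, and write $L=L_n$. Then $U^3\le\kappa^2n/64$ and $n/\sqrt L\ge64$.

We first bound $\omega$ in Proposition 2, taking $k=(1-\kappa/2)n$. The variables

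$$\xi_t=\mathbf 1\{H_{t-1}(X_t)\ne Y_t\}-\langle u,W_t-W_{t-1}\rangle$$

satisfy $|\xi_t|\le2U$. By (2), their conditional means given the past are at most $D$. If $N_{n+1}>k$, then

$$\sum_{t=1}^n\xi_t=N_n-\langle u,W_n\rangle\ge k-1-U\sqrt n\ge nD+\kappa n/4.$$

By the Azuma–Hoeffding inequality, this has probability at most

$$\exp\big(-\kappa^2n/(128U^2)\big)\le\exp\big(-\kappa^2n^{1/3}/128\big)\le C/n^2.$$

Together with (3) and $L\ge1$, this gives $\omega\le C\sqrt L/n$.

Next, let $\ell=\lfloor n/(4\sqrt L)\rfloor$, so that $n/(8\sqrt L)\le\ell\le n/4$. With $\rho$ as in Lemma 4, that lemma and (3) give

$$\|W_t-W_s\|_2\le d:=5\sqrt{\rho\ell}+3\qquad(n\le s,t\le n+\ell).$$

For $0\le j<\ell$, let $\psi_j(w)$ be the expected displacement of the Perceptron in $j$ trials when it starts from $w$. By the Markov property and Jensen's inequality, both $\|\psi_j(W_n)\|_2$ and $\|\psi_j(W_{n+1})\|_2$ are at most $d$. Moreover,

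$$\mathbb E\psi_j(W_{n+1})-\mathbb E\psi_j(W_n)=\bar g_{n+j}-\bar g_n.$$

Proposition 2 thus gives $\|\bar g_{n+j}-\bar g_n\|\le\omega d$. From the identity

$$\ell\,\bar g_n=\mathbb E[W_{n+\ell}-W_n]-\sum_{j=0}^{\ell-1}(\bar g_{n+j}-\bar g_n)$$

we obtain

$$U\|\bar g_n\|\le U(1/\ell+\omega)\,d\le C\big(\sqrt{\rho\alpha_n}+\alpha_n\big). \tag{7}$$

It remains to bound $\rho$. Let

$$\Lambda=\sup_{t\ge1}\frac{r_t}{D+\alpha_t},$$

which is finite because $D>0$. For $t\ge n/2$ we have $\alpha_t\le2\alpha_n$, so $\rho\le2\Lambda(D+\alpha_n)$. By (2) and (7),

$$r_n\le D+U\|\bar g_n\|\le C(1+\sqrt\Lambda)(D+\alpha_n).$$

The resulting bound on $r_n$ also holds when $\alpha_n>\kappa^2/64$, because $r_n\le1$. Taking the supremum over $n$ gives $\Lambda\le C(1+\sqrt\Lambda)$, and hence $\Lambda\le C$.

Substituting $\rho\le C(D+\alpha_n)$ into (7) proves (6). Inequality (5) follows from (2) and (6) when $\alpha_n\le\kappa^2/64$, and is trivial otherwise. □

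Because (6) bounds a norm, it also gives lower bounds on the risk. Let $\eta_y(x)=\mathbb P(Y=y\mid X=x)$ and

$$R_{\rm NN}=1-\mathbb E\sum_y\eta_y(X)^2.$$

This is the Cover–Hart limit of the nearest neighbor risk, and it is at most twice the Bayes risk [8]. To measure how well the scores of $u$ approximate $\eta$, set

$$f_y(x)=\langle u,\Phi(x,y)\rangle-\eta_y(x),\qquad\varepsilon(u)=\mathbb E\max_{y,y'}|f_y(X)-f_{y'}(X)|.$$

In the binary case, $\varepsilon(u)=\mathbb E\big|\langle u,X\rangle-\mathbb E[Y\mid X]\big|$.

*Theorem 6:* If $\varepsilon(u)\le1/(2|\mathcal Y|)$, then for all $n\ge1$,

$$|\mathbb ER(H_n)-R_{\rm NN}|\le\varepsilon(u)+C\max\{1,\|u\|\}\,n^{-1/4},$$

where $C$ depends only on $|\mathcal Y|$. In particular, if $\inf_u\varepsilon(u)=0$, then $\mathbb ER(H_n)\to R_{\rm NN}$.

The Hilbert space of a Gaussian kernel on $\mathbb R^d$ is dense in $L^1$ of every Borel probability measure [18, Theorem 4.63]. So $\inf_u\varepsilon(u)=0$ holds for every distribution on $\mathbb R^d\times\mathcal Y$, both for the binary Gaussian kernel Perceptron and for its multiclass version with one weight vector per label.

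*Proof:* For every label $y$,

$$\begin{aligned}
&\mathbb E\big[\mathbf 1\{y\ne Y\}+\langle u,\Phi(X,y)-\Phi(X,Y)\rangle\,\big|\,X\big]\\
&\qquad=1-\sum_{y'}\eta_{y'}(X)^2+\sum_{y'}\eta_{y'}(X)\big(f_y(X)-f_{y'}(X)\big).
\end{aligned}$$

It follows that $|D(u)-R_{\rm NN}|\le\varepsilon(u)$ and that

$$|R(h_w)-R_{\rm NN}-\langle u,g(w)\rangle|\le\varepsilon(u)\qquad\text{for all }w. \tag{8}$$

Since $R_{\rm NN}\le1-1/|\mathcal Y|$, Theorem 5 applies with $\kappa=1/(2|\mathcal Y|)$, $D=1-\kappa$, and $U=\max\{1,\|u\|\}$.

If $Un^{-1/4}\le\kappa/10$, then $\alpha_n\le\sqrt2\,U^2/\sqrt n\le\kappa^2/64$, and the bound follows from (6) and (8). Otherwise it is trivial. For the limit, let $n\to\infty$ with $u$ fixed, and then let $\varepsilon(u)\to0$. □

## IV. Lower Bounds

Both constructions in this section are binary and have finite support in a Euclidean unit ball. They use mistakes on previously unseen instances as a clock. When the clock passes a threshold, it changes how ties are broken on other instances.

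The first result shows that both excess terms in (5) are needed, as is the exponent in Theorem 6.

*Theorem 7:* There are absolute constants $c,C>0$ with the following property. Suppose that $U\ge C$, $U^2/n\le D\le1/4$, and $\alpha_n\le c$. Then there are a distribution and a vector $u$ with $\|u\|\le U$, $\varepsilon(u)=0$, and $D(u)=R_{\rm NN}=D$, for which

$$\max_{n/2\le m\le n}\mathbb ER(H_m)\ge D+c\big(\sqrt{D\alpha_n}+\alpha_n\big).$$

*Proof:* Set

$$q=D/200,\qquad\Delta=\big\lceil50\sqrt{n/q}\,\big\rceil,\qquad\theta=\lfloor q(n-2\Delta)/2\rfloor+\tfrac12,$$

$$J_0=\lfloor U^2/16\rfloor,\qquad J=\max\{J_0,\lfloor D\Delta/10^4\rfloor\},\qquad\gamma=\sqrt{J_0/J},\qquad p=20J/\Delta.$$

Since $nD\ge U^2$, the quantities $\alpha_n$ and $U^2/\Delta$ agree up to absolute constants. For large $C$ and small $c$ we have $nq\ge1$, $J_0\ge2$, $3\Delta\le n/2$, and $p+q\le0.01$.

Take $K=1000n^2$ and pairwise orthogonal vectors $a,c_1,\dots,c_K,b_1,\dots,b_J$ of norm $1/2$. Put $v=\sum_jc_j-\theta a$. We choose $\nu>0$ sufficiently small, and then $\mu>0$ sufficiently small. The distribution is given below, with equal probabilities within each row.

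| Instances | Total probability | Conditional mean of $Y$ |
|---|---|---|
| $c_j-\nu a$ (clock) | $q$ | $0$ |
| $x_i=b_i+\mu v$ | $p$ | $-\gamma$ |
| $0$ | $p_0$ | $0$ |
| $a$ | the remainder | $1$ |

We have $R_{\rm NN}=\big(q+p_0+p(1-\gamma^2)\big)/2$ and $p(1-\gamma^2)=20(J-J_0)/\Delta\le D/500$. So we can choose $p_0\in[0,1/2]$ to make $R_{\rm NN}=D$.

Let

$$u=4a+4\nu\sum_jc_j-4\big(\gamma+\mu(\nu K-\theta)\big)\sum_ib_i.$$

Then $\langle u,X\rangle=\mathbb E[Y\mid X]$, so $\varepsilon(u)=0$ and $D(u)=D$. As $\nu,\mu\to0$, we have $\|u\|^2\to4+4J_0<U^2$.

Let $S_i(t)$ be the sum of the labels of the mistakes on $x_i$ up to time $t$. Then

$$\langle W_t,x_i\rangle=S_i(t)/4+\mu\langle W_t,v\rangle.$$

For $t\le n$ the last term has absolute value below $1/4$. Thus $S_i(t)\in\{-1,0,1\}$ on every run. Updates on $a$ increase $\langle u,W_t\rangle$, and clock updates leave it unchanged. By (8),

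$$\sum_{t=n-3\Delta}^{n-1}(r_t-D)=\mathbb E\langle u,W_n-W_{n-3\Delta}\rangle\ge\gamma\sum_{i=1}^J\mathbb E\big[S_i(n-3\Delta)-S_i(n)\big]. \tag{9}$$

Let $T_t$ count the clock examples with label $+1$ up to time $t$. It is binomial with parameters $t$ and $q/2$. Let $E$ be the event that, in the first $n$ trials,

- the first nonzero instance, if there is one, is $a$;
- no clock instance is repeated;
- $T_{n-3\Delta}<\theta<T_{n-\Delta}$.

These conditions fail with probabilities at most $0.02$, $0.001$, and $1/576$, respectively. The last estimate is Chebyshev's inequality, since both means are at least $24\sqrt{nq}$ away from $\theta$. Hence $\mathbb P(E)\ge0.97$.

On $E$, we claim that each clock instance is predicted $-1$ and that $a$ causes only one update. Indeed, by induction, after that update we have

$$\langle W_t,a\rangle=\Big(1-\nu T_t-\mu\theta\sum_iS_i(t)\Big)\Big/4\ge1/8,$$

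and an unseen clock instance has score at most $\mu J/4-\nu/8<0$. Consequently,

$$\langle W_t,v\rangle=(T_t-\theta+\nu\theta T_t)/4+\mu\|v\|^2\sum_iS_i(t),$$

which has the sign of $T_t-\theta$ for small $\nu$ and $\mu$.

On $E$, therefore, an instance $x_i$ with $S_i=0$ is predicted $-1$ in the first $n-3\Delta$ trials. This gives $S_i(n-3\Delta)\ge0$. In the last $\Delta$ trials such an instance is predicted $+1$. So $S_i(n)\le0$ if $x_i$ occurs there with label $-1$, and $S_i(n)=-1$ if its last two occurrences there both have label $-1$.

The number of occurrences of $x_i$ in these trials is binomial with mean $20$, so it is at least two with probability at least $0.94$. Each label is $-1$ with probability at least $1/2$. Allowing for the complement of $E$,

$$\mathbb E\big[S_i(n-3\Delta)-S_i(n)\big]\ge0.94/4-e^{-10}-3\cdot0.03\ge0.1.$$

By (9), some $m\in[n-3\Delta,n)$ satisfies $r_m-D\ge\sqrt{J_0J}/(30\Delta)$. This is at least a constant times $U^2/\Delta+U\sqrt{D/\Delta}$, as required. □

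The ordinary hinge risk can be much larger than $D(u)$, so it needs a separate construction.

*Theorem 8:* There are absolute constants $c,C>0$ with the following property. If $n\ge2$ and $C\sqrt{\ln n}\le U\le cn^{1/4}$, then there are a distribution and a vector $u$ with $\|u\|\le U$ and ordinary hinge risk $3/40$, for which

$$\max_{n/2\le m\le n}\mathbb ER(H_m)\ge\frac3{40}+\frac{cU}{(n\ln n)^{1/4}}.$$

*Proof:* The choice of $c$ and $C$ lets us assume that $n$ and $U$ are large. Set

$$p=1/40,\qquad\Delta=\big\lceil40\sqrt{n\ln n}\,\big\rceil,\qquad\theta=p(n-4\Delta),$$

$$\beta=2/U,\qquad Q=1/(8\beta^2),\qquad\sigma=\sqrt{Q/(10\Delta)}.$$

Thus $\sigma$ has order $U(n\ln n)^{-1/4}$. We may assume that $Q>1$ and $80\sigma\le p/4$.

Take orthonormal vectors $a,b_1,\dots,b_4,c_1,\dots,c_K$, with $K=n^3$, and let $\mu>0$ be sufficiently small. We describe each example by its label $y$ and by $z=yx$.

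| $z$ | $y$ | Probability |
|---|---|---|
| $c_j$ (clock) | $+1$ | $p/K$ each |
| $z_0=-\beta b_1$ | $-1$ | $p$ |
| $z_\pm=\beta((1-\sigma)b_1+\sigma b_2)\pm b_3/2$ | $-1$ | $8p$ each |
| $z_*=b_3/4+b_4/2+\mu(\theta a-\sum_jc_j)$ | $-1$ | $n^{-1/3}$ |
| $a$ | $+1$ | the remainder, at least $1/2$ |

An example with label $+1$ is a mistake when $\langle w,z\rangle\le0$. One with label $-1$ is a mistake when $\langle w,z\rangle<0$. The vector $u=a+(b_1+b_2)/\beta+2b_4$ has $\|u\|^2=5+U^2/2\le U^2$ and hinge risk $3p$.

Let $\tau$ be the time of the first update on $z_*$. Before $\tau$, the weights are orthogonal to $z_0$ and $z_\pm$, so these cause no updates. Before $\tau$ and once $a$ has appeared, $\langle W_t,z_*\rangle=\mu(\theta-T_t)$, where $T_t$ is the number of distinct clock examples seen.

With probability $1-O(n^{-1/3})$, all of the following hold:

- $a$ appears before $z_*$;
- no clock example is repeated;
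- $T_{n-5\Delta}\le\theta<T_{n-3\Delta}$ (by Hoeffding's inequality);
- $z_*$ appears in one of the trials $n-3\Delta+1,\dots,n-2\Delta$.

Hence

$$\mathbb P(n-5\Delta<\tau\le n-2\Delta)\ge1-O(n^{-1/3}). \tag{10}$$

Let $A_t$ and $B_t$ count the updates on $z_\pm$ and on $z_0$, respectively, and put $s_t=(1-\sigma)A_t-B_t$. Then

$$\langle W_t,z_0\rangle=-\beta^2s_t,\qquad\langle W_t,z_\pm\rangle=\beta^2\big((1-\sigma)s_t+\sigma^2A_t\big)\pm\langle W_t,b_3\rangle/2.$$

The example $z_0$ is a mistake exactly when $s_t>0$, so $s_t>-1$ always.

We claim that $\langle W_t,b_3\rangle=\pm1/4$ for $\tau\le t\le n$. This holds at time $\tau$. While it holds, the margin of $z_*$ is at least $1/4-1/16-O(\mu)>0$. Of the two examples $z_\pm$, the one whose sign agrees with $\langle W_t,b_3\rangle$ has margin at least $1/8-\beta^2>0$. The other is a mistake exactly when

$$(1-\sigma)s_t+\sigma^2A_t<Q, \tag{11}$$

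and an update on it reverses the sign of $\langle W_t,b_3\rangle$. This proves the claim. It also shows that $s_t\le2Q+1$ for all $t\le n$.

Now condition on a history up to $\tau$ for which the event in (10) holds. For $\tau\le t\le n$ we have $\sigma^2A_t\le5\sigma^2\Delta=Q/2$, so (11) holds whenever $s_t<Q/2$. In that case the conditional expectation of $e^{-s_{t+1}}$ is at most

$$e^{-s_t}\big(1+p(e-1)-8p(1-e^{-1/2})\big)\le(1-p)e^{-s_t}.$$

If $s_t\ge Q/2$, then $e^{-s_{t+1}}\le e^{1-Q/2}$. Starting from $s_\tau=0$, we find that the conditional probability of $s_t\le0$ is at most

$$(1-p)^{t-\tau}+e^{1-Q/2}/p.$$

For $n-\Delta\le t\le n$ this is at most $1/n$, since $Q\ge C^2(\ln n)/32$.

Together with (10), this gives $\mathbb E[B_n-B_{n-\Delta}]\ge p\Delta(1-O(n^{-1/3}))$. The bounds on $s_t$ imply that, on every run,

$$A_n-A_{n-\Delta}\ge(1+\sigma)(B_n-B_{n-\Delta})-4Q-4.$$

An unseen clock example is always a mistake, since its margin is $0$ or $-\mu$. Adding the three kinds of mistakes and using $(4Q+4)/\Delta\le80\sigma^2$,

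$$\frac1\Delta\sum_{t=n-\Delta}^{n-1}r_t\ge3p+p\sigma-80\sigma^2-O(n^{-1/3})\ge3p+p\sigma/2.\qquad\square$$

## V. Discussion, Conclusions, and Open Problems

We have shown that the last hypothesis of the Perceptron competes, in expectation and with leading constant one, with any comparator whose hinge risk is bounded away from one. In the worst case, keeping only this hypothesis slows the rate from $n^{-1/2}$ to $n^{-1/4}$.

When $\inf_u\varepsilon(u)=0$, the on-line loss also estimates the expected risk of the last hypothesis. By (8), the bounded variables $\xi_t$ in the proof of Theorem 5 have conditional means within $\varepsilon(u)$ of $R_{\rm NN}$. Their average differs from $M_n$ by at most $\|u\|/\sqrt n$. The strong law for martingales gives $M_n\to R_{\rm NN}$ almost surely, and so $M_n-\mathbb ER(H_n)\to0$ almost surely by Theorem 6.

The restriction to expectations cannot be removed, which agrees with the warning in [6] about the variance of $R(H_n)$. Suppose that $X=1$ always and $\mathbb P(Y=1)=\eta<1/2$. Then $H_n$ predicts the last label seen, so $R(H_n)=1-\eta$ with probability $\eta$ for every $n\ge1$. Markov's inequality bounds this probability by $2\eta$. Guarantees at arbitrarily high confidence therefore still require a conversion such as that of [6].

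Several questions remain. Theorem 8 leaves a factor $(\ln n)^{1/4}$ and requires $U$ to grow like $\sqrt{\ln n}$. The distributions in both lower bounds depend on $n$, and we do not know which smoothness conditions on a fixed distribution restore the rate $n^{-1/2}$. Finally, Proposition 2 applies to every conservative algorithm, whereas Lemma 4 uses Euclidean geometry. An analog of that lemma would be the main step toward similar bounds for Winnow and the $p$-norm Perceptron.
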